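\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vpi}{\boldsymbol{\pi}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\zCG}{z^{CG}}
\newcommand{\zs}{z^{\mathrm{surr}}}
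\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Sharp Convergence Rates for Weight Updates\\ in Aggregated Column Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregated column generation computes the Dantzig--Wolfe bound of a two-stage stochastic mixed-integer program (SMIP) from a master problem that has one weighted row for each group of linking constraints. Kothari, Luedtke and Marshall update the weights along the constraint residuals. Their proof shows that, with Robbins--Monro step sizes, the resulting bounds approach the Dantzig--Wolfe bound along a subsequence. We strengthen this theorem in three ways. First, we find a necessary and sufficient condition on the step sizes, and show that constant steps attain the exact minimax dimension-free rate. Second, we show that the full sequence of bounds can fail to converge, but does converge under an interior condition. For harmonic steps this condition improves the guarantee on the best gap from $O(1/\log T)$ to $O(1/T)$. The condition holds for every SMIP with relatively complete recourse once redundant groups are deleted. Third, we give a step-size rule with restarts under which the full sequence converges linearly on every instance and for every partition. The rule adds no rows and uses neither the optimal value nor the condition number $\kappa$. Its rate $\exp(-\Omega(t/\kappa^2))$ is optimal in high dimension.
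\end{abstract}

\section{Introduction}
\label{sec:intro}

In a two-stage stochastic mixed-integer program (SMIP), a first-stage decision is fixed before one of $K$ scenarios is observed, and a recourse decision is taken afterwards. If each scenario receives its own copy $\vx_k\in\R^{n_1}$ of the first-stage variables, the problem reads
\begin{equation}
\label{eq:smip}
\min\Bigl\{\sum_{k=1}^K p_k(\vc^\top\vx_k+\mathbf q_k^\top\vy_k):\
\vx_k=\sum_{k'=1}^K p_{k'}\vx_{k'},\ \ (\vx_k,\vy_k)\in\mathcal D_k\quad\forall\,k\in[K]\Bigr\}.
\end{equation}
Here $p_k>0$ is the probability of scenario $k$ and $\mathcal D_k$ is its bounded mixed-integer feasible set. The equations are the \emph{nonanticipativity constraints} (NACs). Replacing each $\mathcal D_k$ by its convex hull gives the Dantzig--Wolfe bound $\zCG$, which underlies both dual decomposition \cite{caroe} and branch-and-price \cite{lulli}.

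The master problem for this bound has $n_1K$ linking rows. Kothari, Luedtke and Marshall \cite{klm} reduce this number by splitting the rows into groups and keeping one weighted sum per group. Weights $\vw$ then give a bound $\zs(\vw)\le\zCG$, with equality for suitable weights. Their \emph{quasi-gradient method} searches for such weights by moving $\vw$ along the residual of the aggregated solution. Let $\Delta_t=\zCG-\zs(\vw^{(t)})$ be its gap at iteration $t$. The proof of their convergence theorem \cite[Theorem~2]{klm} shows that
\begin{equation}
\label{eq:rm}
\sum_t\alpha_t=\infty\quad\text{and}\quad\sum_t\alpha_t^2<\infty
\end{equation}
imply $\liminf_t\Delta_t=0$, where $\alpha_t$ are the step sizes. For the harmonic steps $\alpha_t=\alpha_0/(t+1)$ suggested there, the same proof gives $\min_{t<T}\Delta_t=O(1/\log T)$. The theorem is printed with the conclusion $\liminf_t\zs(\vw^{(t)})=\zCG$, which read literally is the stronger assertion $\Delta_t\to0$. In this paper we determine which step sizes work, give conditions under which the stronger assertion holds, and find how fast weight updates can converge.

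Weight selection is a classical topic in surrogate duality \cite{glover}. With a single aggregated inequality the surrogate dual is quasiconcave, and residual-based methods for it go back to Dyer \cite{dyer}; see also \cite{kimkim}. Rates for quasiconvex subgradient methods are given in \cite{hu,kiwiel} under H\"older or sharpness conditions. These results do not cover several aggregated rows, for which quasiconcavity fails \cite{klm,muller}. The constraint aggregation principle of Ermoliev, Kryazhimskii and Ruszczy\'nski \cite{ermoliev} also builds surrogate rows from residuals, and its convergence and rate analysis concerns averaged primal points.

Our linear rate is related to subgradient methods for sharp convex functions. These converge linearly when the optimal value or the sharpness constant is known \cite{goffin,polyak,weraarchakul,yanglin}. General restart schemes remove this knowledge at the price of a nonconstant overhead \cite{renegar,wugrimmer}. Jiang, Tang and Zhang \cite{jiang} avoid the overhead for growth of order two or more by guessing and checking the growth constant. We borrow the ideas of restarting and of guess-and-check from these works.

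\paragraph{Contributions.}
All results allow any number of groups. The first two concern the update of \cite{klm} without modification.
\begin{enumerate}[label=(\roman*)]
\item We replace \eqref{eq:rm} by a necessary and sufficient condition, which admits every bounded nonsummable sequence (Theorem~\ref{thm:steps}). Constant steps from zero weights give average gap at most $\|\vpi^*\|M/\sqrt T$, where $\vpi^*$ is an optimal multiplier and $M$ bounds the residuals. This bound is minimax optimal, including its constant (Theorem~\ref{thm:lower}).

\item We show that \eqref{eq:rm} does not imply $\Delta_t\to0$, even with two groups and unique master solutions (Example~\ref{ex:fail}). Under an interior condition it does. With harmonic steps the best gap is then $O(1/T)$, and so is the last gap when the optimal multiplier is unique (Theorem~\ref{thm:full}). Relatively complete recourse gives the interior condition after redundant groups are deleted (Corollary~\ref{cor:smip}).

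\item Under the assumptions of \cite{klm} alone, we give a restarted method for which \emph{every} iterate after $O(\kappa^2\log(2\kappa\delta_0/\epsilon))$ master solves has gap at most $\epsilon$ (Theorem~\ref{thm:linear}). Here $\delta_0$ bounds the initial gap, and $\kappa$ is a condition number that the method does not know. For $\epsilon\le\delta_0/\kappa$ and large groups, this matches a lower bound for all deterministic weight rules (Theorem~\ref{thm:lower}).
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:general} treats general Dantzig--Wolfe decompositions. Section~\ref{sec:smip} applies the results to SMIPs, and Section~\ref{sec:conclusion} concludes.

\section{Weight Updates for Dantzig--Wolfe Decomposition}
\label{sec:general}

We consider the bound
\[
\zCG=\min\{\vc^\top\vx: A\vx=\vb,\ \vx\in\conv(\X)\},
\]
where $A$ has $m$ rows. As in \cite{klm}, $\conv(\X)$ is a polytope and the problem is feasible. Norms are Euclidean unless marked otherwise.

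\subsection{Aggregation and Lagrangian Relaxation Review}
\label{sec:review}

The Lagrangian function is
\[
LR(\vpi)=\min\{\vc^\top\vx+\vpi^\top(\vb-A\vx):\vx\in\conv(\X)\}.
\]
It is concave, its maximum is $\zCG$, and we write $\Pi^*$ for its set of maximizers. Let $\Res=\{\vb-A\vx:\vx\in\conv(\X)\}$ be the set of residuals, and let $M>0$ satisfy $\|\vg\|\le M$ on $\Res$. Then $LR$ is $M$-Lipschitz. The set $\Pi^*$ is described by one linear inequality per vertex of $\conv(\X)$, and $\zCG-LR(\vpi)$ is the largest violation of these inequalities. Hoffman's error bound \cite{hoffman} therefore gives $\sigma\in(0,M]$ with
\begin{equation}
\label{eq:hoffman}
\zCG-LR(\vpi)\ge\sigma\dist(\vpi,\Pi^*)\qquad\forall\,\vpi\in\R^m.
\end{equation}
We set $\kappa=M/\sigma\ge1$.

Fix a partition of the linking constraints into $r$ groups. A subscript $\ell$ denotes the subvector belonging to group $\ell$, and $M_\ell$ is a bound on $\|\vg_\ell\|$ over $\Res$. The aggregated master problem is
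\begin{equation}
\label{eq:agg}
\zs(\vw)=\min\{\vc^\top\vx:\ \vw_\ell^\top(\vb-A\vx)_\ell=0\ \ \forall\,\ell\in[r],\ \vx\in\conv(\X)\},
\end{equation}
and its gap is $\Delta(\vw)=\zCG-\zs(\vw)\ge0$. For $\vmu\in\R^r$ write $\vmu\circ\vw=(\mu_1\vw_1,\dots,\mu_r\vw_r)$. Linear programming duality gives
\begin{equation}
\label{eq:dual}
\zs(\vw)=\max_{\vmu\in\R^r}LR(\vmu\circ\vw)\ \ge\ LR(\vw).
\end{equation}
For a maximizer $\vmu$, which column generation returns as the duals of the aggregated rows, we call $\vmu\circ\vw$ an \emph{effective multiplier}.

At iteration $t$, the quasi-gradient method finds an optimal solution $\vx^{(t)}$ of \eqref{eq:agg} with weights $\vw^{(t)}$ and sets
\begin{equation}
\label{eq:update}
\vg^{(t)}=\vb-A\vx^{(t)},\qquad \vw^{(t+1)}=\vw^{(t)}+\alpha_t\vg^{(t)},
\end{equation}
with $\alpha_t>0$. We omit the stopping test, as does \cite[Theorem~2]{klm}. The method is stated there with $\vw^{(0)}=\mathbf 1$ and run with $\vw^{(0)}=\mathbf 0$; we allow any start.

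We use two facts from \cite{klm}. Feasibility of $\vx^{(t)}$ in \eqref{eq:agg} gives
\begin{equation}
\label{eq:orth}
\vw_\ell^{(t)\top}\vg_\ell^{(t)}=0,\qquad\text{and hence}\qquad
\|\vw_\ell^{(t+1)}\|^2=\|\vw_\ell^{(t)}\|^2+\alpha_t^2\|\vg_\ell^{(t)}\|^2 .
\end{equation}
Inserting $\vx^{(t)}$ in the definition of $LR$ gives
\begin{equation}
\label{eq:ascent}
\vpi^\top\vg^{(t)}\ge LR(\vpi)-\zs(\vw^{(t)})\qquad\forall\,\vpi\in\R^m.
\end{equation}
For $\vpi\in\Pi^*$ the right-hand side equals $\Delta_t$.

Some instances below are given as finite lists of \emph{columns} (residual, cost). This means that $\X$ is a unit simplex, $\vb=\mathbf 0$, and the columns of $-A$ are the listed residuals.

\subsection{Admissible Step Sizes}
\label{sec:steps}

By \eqref{eq:orth} and \eqref{eq:ascent}, the update behaves like the perceptron algorithm. The first part of the next theorem follows from Novikoff's argument \cite{novikoff}. The second shows that the step-size condition it produces cannot be weakened.

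\begin{theorem}[Characterization of Step Sizes]
\label{thm:steps}
Let $S_T=\sum_{t<T}\alpha_t$ and $Q_T=\sum_{t<T}\alpha_t^2$.
\begin{enumerate}[label=(\alph*)]
\item If $\vw^{(0)}=\mathbf 0$ and $\alpha_t$ is constant, then for all $T\ge1$ and $\vpi^*\in\Pi^*$,
\[
\frac1T\sum_{t<T}\Delta_t\le\frac1{\sqrt T}\min\Bigl\{\|\vpi^*\|M,\ \sum_{\ell=1}^r\|\vpi^*_\ell\|M_\ell\Bigr\}.
\]
\item We have $\liminf_t\Delta_t=0$ for every instance, partition, start and choice of optimal solutions if and only if
\begin{equation}
\label{eq:iff}
\sup_T\frac{S_T}{\sqrt{1+Q_T}}=\infty.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Summing \eqref{eq:ascent} and \eqref{eq:orth} gives
\begin{equation}
\label{eq:sum}
\sum_{t<T}\alpha_t\Delta_t\le\vpi^{*\top}(\vw^{(T)}-\vw^{(0)}),\qquad
\|\vw^{(T)}\|^2\le\|\vw^{(0)}\|^2+M^2Q_T .
\end{equation}
The second inequality also holds for each group, with $M_\ell$ in place of $M$. Part (a) follows from the Cauchy--Schwarz inequality, applied either to the whole vector or to each group.

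For (b), \eqref{eq:sum} gives $\sum_{t<T}\alpha_t\Delta_t\le C\sqrt{1+Q_T}$ with $C$ independent of $T$. If $\Delta_t\ge\epsilon>0$ for all $t\ge t_0$, then $\epsilon(S_T-S_{t_0})\le C\sqrt{1+Q_T}$, so \eqref{eq:iff} fails.

Conversely, suppose the supremum in \eqref{eq:iff} is $C<\infty$, and let $\epsilon=\min\{1,1/(2C)\}$. Take $m=3$, $r=1$ and $\vw^{(0)}=\mathbf 1$, and let $\ve\perp\mathbf 1$ be a unit vector. The columns are $(\mathbf 0,0)$ and $(\epsilon\ve+\vh,-1)$, where $\vh$ ranges over the corners of a square in $\ve^\perp$ that contains the unit disc. Only the first column can appear in a solution with zero residual, so $\zCG=0$.

Suppose that all residuals before iteration $t$ have the form $\epsilon\ve+\vh$ with $\vh\perp\ve$ a unit vector. Then $\vw^{(t)}=a\ve+\vy$ with $\vy\perp\ve$ and $a=\epsilon S_t$, and \eqref{eq:orth} gives $\|\vw^{(t)}\|^2\ge1+Q_t$. Hence $a\le\|\vw^{(t)}\|/2$, and so $\epsilon a\le\|\vy\|$. There is therefore a unit vector $\vh\perp\ve$ with $\vy^\top\vh=-\epsilon a$. The residual $\epsilon\ve+\vh$ satisfies the aggregated row and is attained at cost $-1$, which is optimal. By induction, there is a run with $\Delta_t=1$ for all $t$.
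\end{proof}

A bounded sequence has $Q_T=O(S_T)$, so it satisfies \eqref{eq:iff} exactly when it is not summable. Part (a) needs no tuning: it holds for every constant step and all horizons at once.

\subsection{Convergence of the Full Sequence of Bounds}
\label{sec:full}

We now ask whether $\Delta_t\to0$. The following example shows that \eqref{eq:rm} is not enough, so \cite[Theorem~2]{klm} has to be read as the statement $\liminf_t\Delta_t=0$ that its proof establishes.

\begin{example}[Nonconvergence under the Robbins--Monro conditions]
\label{ex:fail}
Minimize $-x_2$ over $\X=[-1,1]^3$, with $\vb=\mathbf 0$ and two groups whose residuals are
\[
\vg_1=(x_1,-x_2,-x_2),\qquad \vg_2=(x_1,x_3).
\]
Then $\zCG=0$. The update preserves the form $\vw=(a,\tau/2,\tau/2;\,a,d)$, and $\vw^{(0)}=\mathbf 1$ corresponds to $(a,\tau,d)=(1,2,1)$. The aggregated rows are $ax_1=\tau x_2=-dx_3$. If $a\ge1$ and $0<|d|\le\min\{1,\tau\}$, the unique optimal solution is $\vx=(|d|/a,\,|d|/\tau,\,-\sign d)$. In that case $a$ increases and
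\[
\Delta_t=|d_t|/\tau_t,\qquad \tau_{t+1}=\tau_t-2\alpha_t\Delta_t,\qquad d_{t+1}=d_t-\alpha_t\sign d_t .
\]
Given any sequence $\beta_t\in(0,1/2]$ with $\beta_0=1/2$, define
\[
\tau_0=2,\qquad\tau_{t+1}=\tau_t\,\frac{1-2\beta_t^2}{1+2\beta_t\beta_{t+1}},\qquad
\alpha_t=\beta_t\tau_t+\beta_{t+1}\tau_{t+1}.
\]
By induction, the method with these steps has exactly these values $\tau_t$, together with $d_t=(-1)^t\beta_t\tau_t$ and $\Delta_t=\beta_t$. Since $\tau_t-\tau_{t+1}\ge2\beta_t^2\tau_t\ge(\beta_t\tau_t)^2$, we have $\sum_t\alpha_t^2\le4\sum_t(\beta_t\tau_t)^2\le8$.

Now build $(\beta_t)$ from blocks, each consisting of one entry $1/2$ followed by $N\ge16$ entries $N^{-1/2}$. The value $\tau$ at the start of a block is determined by the earlier blocks. Within the block, $\tau_t\ge(\tau/3)(1-4/N)^N\ge\tau/300$. The block thus contributes at least $\sqrt N\tau/300$ to $\sum_t\alpha_t$, and we choose its $N$ to make this at least one. Then \eqref{eq:rm} holds, but $\liminf_t\zs(\vw^{(t)})=-1/2<\zCG$.
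\end{example}

In this example the residuals of different groups satisfy a linear relation. The following condition excludes such relations while allowing relations within a group.

\begin{assumption}[Interior Condition]
\label{ass:int}
There is a product of subspaces $H=H_1\times\dots\times H_r$, one for each group, such that $\Res\subseteq H$ and $\Res$ contains a neighborhood of $\mathbf 0$ in $H$.
\end{assumption}

The condition can be enforced on any instance with penalized artificial variables, as used in stabilized column generation \cite{dumerle}. Write the linking constraints as $A\vx+\mathbf s^+-\mathbf s^-=\vb$ with $\mathbf s^\pm\in[0,1]^m$, and give each artificial variable a cost of at least $\|\vpi^*\|_\infty$ for some $\vpi^*\in\Pi^*$. Then $LR(\vpi^*)$, and hence $\zCG$, is unchanged, and $\Res\supseteq[-1,1]^m$.

In the next theorem, implied constants may depend on the instance and on the run.

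\begin{theorem}[Convergence and Rate of the Quasi-Gradient Method]
\label{thm:full}
Suppose that Assumption~\ref{ass:int} and \eqref{eq:rm} hold. Let $E_t=\sum_{s\ge t}\alpha_s\Delta_s$ and $\eta_t=\sum_{s\ge t}\alpha_s^2$. For every start and every choice of optimal solutions, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\Delta_t^2=O(E_t)$, and $\zs(\vw^{(t)})\to\zCG$.
\item If $\alpha_t=O(\eta_t)$, then $E_t=O(\eta_t)$. In particular, for $\alpha_t=\alpha_0/(t+1)$ with any $\alpha_0>0$,
\[
\frac1T\sum_{t=T}^{2T-1}\Delta_t=O(1/T)\qquad\text{and}\qquad\Delta_T=O(1/\sqrt T).
\]
\item If $\alpha_t=\alpha_0/(t+1)$ and $\Pi^*\cap H$ is a single point, then $\Delta_T=O(1/T)$.
\end{enumerate}
\end{theorem}

The weights need not approach $\Pi^*$ or any multiple of it, because the master rescales each group separately and may change its sign. The usual distance argument based on \eqref{eq:hoffman} is therefore not available. Instead, we view the iteration as a perturbed ascent of several linear functions on a product of spheres.

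We first fix notation. Projecting $\vw^{(0)}$ onto $H$ changes none of the aggregated problems, so we assume $\vw^{(t)}\in H$. By \eqref{eq:orth} and \eqref{eq:rm}, $\|\vw_\ell^{(t)}\|$ is nondecreasing with a finite limit $\rho_\ell$. Let $\rho$ be the smallest positive $\rho_\ell$, or $1$ if there is none, and define
\[
\mathcal S=\{\vu\in H:\|\vu_\ell\|=\rho_\ell\ \forall\,\ell\},\qquad
\mathcal N=\{\vu\in H:\rho_\ell/2\le\|\vu_\ell\|\le\rho_\ell\ \forall\,\ell\}.
\]
Then $\vw^{(t)}\in\mathcal N$ for large $t$. For $\vg\in\Res$ let
\[
\psi(\vg)=\zCG-\min\{\vc^\top\vx:\vb-A\vx=\vg,\ \vx\in\conv(\X)\},
\]
so that
\begin{equation}
\label{eq:psi}
\Delta(\vu)=\max\{\psi(\vg):\vg\in\Res,\ \vu_\ell^\top\vg_\ell=0\ \forall\,\ell\},\qquad
\zCG-LR(\vpi)=\max_{\vg\in\Res}\{\psi(\vg)-\vpi^\top\vg\}.
\end{equation}
The function $\psi$ is a minimum of finitely many affine functions on $H$, and $\psi(\mathbf 0)=0$. Let $\vpi^1,\dots,\vpi^J\in H$ be the gradients of those that vanish at $\mathbf 0$. By \eqref{eq:psi}, each $\vpi^j$ lies in $\Pi^*$. By Assumption~\ref{ass:int}, there is $\theta>0$ such that
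\begin{equation}
\label{eq:local}
\vg\in\Res\quad\text{and}\quad\psi(\vg)=\min_j\vpi^{j\top}\vg\qquad\text{for all }\vg\in H\text{ with }\|\vg\|\le\theta .
\end{equation}

\begin{lemma}
\label{lem:lip}
The function $\Delta$ is Lipschitz on $\mathcal N$.
\end{lemma}

\begin{proof}
Let $\vu,\vu'\in\mathcal N$, and let $\vpi=\vmu\circ\vu\in H$ be an effective multiplier for $\vu$, with $\mu_\ell=0$ whenever $\rho_\ell=0$. By \eqref{eq:psi} and \eqref{eq:local},
\[
\max_{\Res}\psi\ge\Delta(\vu)=\zCG-LR(\vpi)\ge\min_{\Res}\psi+\theta\|\vpi\|.
\]
So $\|\vpi\|\le C$ for a constant $C$ independent of $\vu$, and $|\mu_\ell|\le2C/\rho$. By \eqref{eq:dual},
\[
\zs(\vu')\ge LR(\vmu\circ\vu')\ge\zs(\vu)-(2CM/\rho)\|\vu-\vu'\|.
\]
Exchanging $\vu$ and $\vu'$ completes the proof.
\end{proof}

The second lemma is an inequality of {\L}ojasiewicz type, and its proof uses the standard curve selection technique for such inequalities; see \cite{kurdyka}. We need the curve selection lemma \cite[Proposition~8.1.13]{bcr}: if $\bar\vu$ lies in the closure of a semialgebraic set $Z\subseteq\R^m$, there is an analytic curve $\gamma:(-1,1)\to\R^m$ with $\gamma(0)=\bar\vu$ and $\gamma((0,1))\subseteq Z$.

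\begin{lemma}
\label{lem:loj}
Let $v_1,\dots,v_J\in\R$ and $f_j(\vu)=v_j-\vpi^{j\top}\vu$. For every $\epsilon>0$ there is $\delta>0$ such that
\[
\min_jf_j(\vu)\le\epsilon\,\Delta(\vu)\qquad\text{for all }\vu\in\mathcal S\text{ with }\max_j|f_j(\vu)|\le\delta .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:psi} and the Tarski--Seidenberg theorem, the set $Z=\{\vu\in\mathcal S:\min_jf_j(\vu)>\epsilon\Delta(\vu)\}$ is semialgebraic. If the claim fails, compactness of $\mathcal S$ gives a point $\bar\vu$ in the closure of $Z$ at which every $f_j$ vanishes. Choose a curve $\gamma$ as above and put $\phi_j=f_j\circ\gamma$.

Each $\phi_j$ is analytic, vanishes at $0$, and is positive on $(0,1)$ because $\Delta\ge0$. As $s\downarrow0$, the ratio $s\phi_j'(s)/\phi_j(s)$ tends to the order of vanishing, which is at least one. Hence $\phi_j'(s)\ge\phi_j(s)/(2s)$ for all $j$ and all small $s>0$.

Since $\gamma(s)\in\mathcal S$ for $s\in(0,1)$, we have $\gamma'(s)\in H$ and $\gamma_\ell(s)^\top\gamma_\ell'(s)=0$ for every $\ell$. Choose $\zeta>0$ with $\zeta\|\gamma'(s)\|\le\theta$ on $(0,1/2]$. Then $-\zeta\gamma'(s)$ is a residual that satisfies the aggregated rows for the weights $\gamma(s)$. By \eqref{eq:psi} and \eqref{eq:local}, for small $s>0$,
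\[
\Delta(\gamma(s))\ge\psi(-\zeta\gamma'(s))=\zeta\min_j\phi_j'(s)\ge\frac{\zeta}{2s}\min_jf_j(\gamma(s)).
\]
Once $2s\le\epsilon\zeta$, this contradicts $\gamma(s)\in Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
By \eqref{eq:ascent}, the bounded sequence $\vpi^{j\top}\vw^{(t)}$ increases by at least $\alpha_t\Delta_t$ at iteration $t$. Let $v_j$ be its limit and define $f_j$ as in Lemma~\ref{lem:loj}. Then
\begin{equation}
\label{eq:tail}
E_t\le f_j(\vw^{(t)})\to0\qquad\forall\,j .
\end{equation}
In particular $\liminf_t\Delta_t=0$.

\emph{Part (a).} Let $\Lambda$ be the Lipschitz constant from Lemma~\ref{lem:lip}. For large $s$,
\[
\Delta_s^2-\Delta_{s+1}^2\le2\Delta_s(\Delta_s-\Delta_{s+1})\le2\Lambda M\alpha_s\Delta_s .
\]
Sum over $t\le s<T$, and let $T\to\infty$ along a subsequence with $\Delta_T\to0$. This gives $\Delta_t^2\le2\Lambda ME_t$ for large $t$, and $E_t\to0$ by \eqref{eq:tail}.

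\emph{Part (b).} Suppose $\alpha_t\le B\eta_t$ for all $t$. For large $t$, let $\vu^{(t)}\in\mathcal S$ be obtained by scaling each nonzero $\vw_\ell^{(t)}$ to length $\rho_\ell$. By \eqref{eq:orth},
\[
\|\vu^{(t)}-\vw^{(t)}\|\le\frac1\rho\sum_\ell\bigl(\rho_\ell^2-\|\vw_\ell^{(t)}\|^2\bigr)\le\frac{M^2}{\rho}\,\eta_t .
\]
Hence $f_j(\vu^{(t)})\to0$ for every $j$, and Lemma~\ref{lem:loj} with $\epsilon=1/(2B)$ applies to $\vu^{(t)}$ for large $t$. Replacing $\vu^{(t)}$ by $\vw^{(t)}$ changes $f_j$ by $O(\eta_t)$, and by Lemma~\ref{lem:lip} the same is true of $\Delta$. With \eqref{eq:tail}, we obtain $C>0$ such that
\[
E_t\le\frac{\Delta_t}{2B}+C\eta_t\qquad\text{for large }t .
\]
Put $F_t=E_t-2C\eta_t$, so that $\Delta_t\ge2B(F_t+C\eta_t)$. Then
\[
F_{t+1}=F_t-\alpha_t\Delta_t+2C\alpha_t^2
\le F_t-2B\alpha_t(F_t+C\eta_t)+2CB\alpha_t\eta_t=(1-2B\alpha_t)F_t .
\]
Also $\eta_{t+1}=\eta_t-\alpha_t^2\ge(1-2B\alpha_t)\eta_t$. Since $2B\alpha_t<1$ for large $t$, the ratio $\max\{F_t,0\}/\eta_t$ is eventually nonincreasing. This proves $E_t=O(\eta_t)$.

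Harmonic steps satisfy $\alpha_0^2/(t+1)\le\eta_t\le\alpha_0^2/t$ for $t\ge1$, so $E_T=O(1/T)$. Therefore $\sum_{t=T}^{2T-1}\Delta_t\le2TE_T/\alpha_0=O(1)$, and part (a) gives $\Delta_T=O(1/\sqrt T)$.

\emph{Part (c).} Now all $\vpi^j$ equal one vector $\vpi$. Let $\vh^{(t)}\in H$ be the vector whose $\ell$th block is the component of $\vpi_\ell$ orthogonal to $\vw_\ell^{(t)}$. Using a multiple of $\vh^{(t)}$ in \eqref{eq:psi} and \eqref{eq:local} gives $\theta\|\vh^{(t)}\|\le\Delta_t\to0$.

Consider a group with $\vpi_\ell\ne\mathbf 0$. It follows that $\rho_\ell>0$, and that the angle $\varphi_{\ell,t}$ between $\vpi_\ell$ and $\vw_\ell^{(t)}$ satisfies $\sin\varphi_{\ell,t}=O(\Delta_t)$. As the steps tend to zero, $\cos\varphi_{\ell,t}$ converges to some $s_\ell\in\{-1,1\}$. Define
\[
V_t=\sum_{\ell:\,\vpi_\ell\ne\mathbf 0}s_\ell\|\vpi_\ell\|\,\|\vw_\ell^{(t)}\|-\vpi^\top\vw^{(t)} .
\]
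For large $t$ we have $|s_\ell-\cos\varphi_{\ell,t}|\le\sin^2\varphi_{\ell,t}$, and \eqref{eq:orth} gives $0\le\|\vw_\ell^{(t+1)}\|-\|\vw_\ell^{(t)}\|\le M^2\alpha_t^2/\rho$. With \eqref{eq:ascent}, there is thus $C>0$ such that, for large $t$,
\[
|V_t|\le C\Delta_t^2,\qquad V_{t+1}\le V_t-\alpha_t\Delta_t+C\alpha_t^2 .
\]
In particular $V_t\to0$. Set $y_t=V_t/\alpha_t^2$ and $k_t=(\alpha_t/\alpha_{t+1})^2\in[1,4]$. Then
\begin{equation}
\label{eq:y}
y_{t+1}/k_t\le y_t-\Delta_t/\alpha_t+C\le y_t-\sqrt{|y_t|/C}+C .
\end{equation}
If $y_t\le-C^3$ for some large $t$, then \eqref{eq:y} gives $V_{t+1}\le V_t<0$ and $y_{t+1}\le y_t$. This repeats at all later iterations and contradicts $V_t\to0$. So $y_t$ is bounded below.

Next, $k_t-1=O(1/t)$ and $\sqrt{|y_t|}=o(t)$, so $(k_t-1)|y_t|\le\frac12\sqrt{|y_t|/C}$ for large $t$. By \eqref{eq:y},
\[
y_{t+1}\le y_t-\tfrac12\sqrt{|y_t|/C}+4C .
\]
Thus $y_t$ increases by at most $4C$ per iteration and does not increase when $y_t\ge64C^3$, so it is bounded above. The first inequality in \eqref{eq:y} now shows that $\Delta_t/\alpha_t$ is bounded.
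\end{proof}

The rate $O(1/T)$ cannot be replaced by $o(1/T)$, either for the average in (b) or for the last iterate in (c).

\begin{example}[Tightness]
Minimize $-x_1$ over $[-1,1]^2$ with one group, residual $\vg=\vx$ and $\vw^{(0)}=\mathbf 1$. Assumption~\ref{ass:int} holds and the optimal multiplier is unique. Writing $\vw^{(t)}=(a_t,d_t)$, we have $\Delta_t=\min\{1,|d_t|/a_t\}$ and $a_{t+1}=a_t+\alpha_t\Delta_t$. Under \eqref{eq:rm}, $a_t$ has a finite limit $a_\infty$, and $d_t\to0$ by Theorem~\ref{thm:full}. If vertex solutions of \eqref{eq:agg} are used, then $\|\vg^{(t)}\|\ge1$, and \eqref{eq:orth} gives
\[
E_t=a_\infty-a_t\ge\frac{a_\infty^2-\|\vw^{(t)}\|^2}{2a_\infty}\ge\frac{\eta_t}{2a_\infty}.
\]
For harmonic steps, averages of order $o(1/T)$ would instead give $E_t=o(\eta_t)$ by summing over dyadic intervals.
\end{example}

\subsection{Linear Convergence on Every Instance}
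\label{sec:linear}

We now drop Assumption~\ref{ass:int}. We keep the partition and the update \eqref{eq:update}, but occasionally reset the weights to the best effective multiplier found so far. The master problem always has $r$ linking rows.

The method stores an incumbent multiplier $\bar\vpi$ and its value $\bar z=LR(\bar\vpi)$. The routine \textsc{Phase}$(\delta,n)$ sets $\vw\gets\bar\vpi$ and then repeats the following $n$ times:
\begin{enumerate}[label=\arabic*.,itemsep=0pt]
\item Solve \eqref{eq:agg} to obtain its value, a residual $\vg$ and an effective multiplier.
\item If the value exceeds $\bar z$, store the value and the multiplier as $\bar z$ and $\bar\vpi$.
\item Set $\vw\gets\vw+\delta\,\vg/(2M^2)$.
\end{enumerate}

\begin{lemma}
\label{lem:phase}
Let $D=\zCG-\bar z$ at the start of \textsc{Phase}$(\delta,n)$.
\begin{enumerate}[label=(\alph*)]
\item The solve made after $s$ updates has gap at most $\kappa D+\delta\sqrt s/2$.
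\item If $n\ge4\kappa^2$, the phase increases $\bar z$ by at least $\min\{\delta,D\}-\delta/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar z$ and $\bar\vpi$ denote the values at the start of the phase, index its weights from $\vw^{(0)}=\bar\vpi$, and put $\alpha=\delta/(2M^2)$. By \eqref{eq:orth} and \eqref{eq:ascent}, every $\vpi$ satisfies
\begin{equation}
\label{eq:fejer}
\|\vw^{(s+1)}-\vpi\|^2\le\|\vw^{(s)}-\vpi\|^2-2\alpha\bigl(LR(\vpi)-\zs(\vw^{(s)})\bigr)+\alpha^2M^2 .
\end{equation}
By \eqref{eq:hoffman}, some $\vpi^*\in\Pi^*$ has $\|\bar\vpi-\vpi^*\|\le D/\sigma$. Taking $\vpi=\vpi^*$ gives $\|\vw^{(s)}-\vpi^*\|\le D/\sigma+\alpha M\sqrt s$. By \eqref{eq:dual}, $\Delta(\vw^{(s)})\le M\|\vw^{(s)}-\vpi^*\|$, which proves (a).

For (b), we may assume $D>0$. Let $d=\min\{\delta,D\}$ and $\vpi=\bar\vpi+(d/D)(\vpi^*-\bar\vpi)$. Then $LR(\vpi)\ge\bar z+d$ by concavity, and $\|\vpi-\bar\vpi\|\le\delta/\sigma$. Summing \eqref{eq:fejer} gives
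\[
\max_{s<n}\zs(\vw^{(s)})\ge\bar z+d-\frac{\delta^2}{2\sigma^2\alpha n}-\frac{\alpha M^2}2
=\bar z+d-\frac{\kappa^2\delta}{n}-\frac\delta4\ge\bar z+d-\frac\delta2. \qedhere
\]
\end{proof}

If $\kappa$ were known, phases of length $\lceil4\kappa^2\rceil$ would repeatedly halve a valid bound on the gap. Algorithm~\ref{alg:restart} instead guesses a length $N$, attempts several halvings, and tests the claimed gap with one long phase. It records each accepted claim with the length of its test, and trusts only claims whose test was at least as long as the current guess. Its inputs are readily available: $M$ follows from the variable bounds, and $\delta_0$ from the cost of any feasible solution.

\begin{algorithm}[H]
\caption{Quasi-Gradient Method with Restarts}
\label{alg:restart}
\begin{algorithmic}[1]
\State \textbf{Input:} Partition; residual bound $M$; $\delta_0>0$ with $\zCG-LR(\mathbf 0)\le\delta_0$.
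\State \textbf{Initialize:} $\bar\vpi\gets\mathbf 0$; $\bar z\gets LR(\mathbf 0)$; $N\gets1$; $L\gets1$; $\mathcal C\gets\{(\infty,\delta_0)\}$.
\Loop \Comment{One round.}
  \State $\delta\gets\min\{\delta':(n,\delta')\in\mathcal C,\ n\ge N\}$.
  \State Run \textsc{Phase}$(2^{-i}\delta,N)$ for $i=0,1,\dots,L$.
  \State $z'\gets\bar z$; run \textsc{Phase}$(2^{1-L}\delta,NL)$. \Comment{Test.}
  \If{$\bar z-z'<2^{-L}\delta$}
    \State Add $(NL,2^{-L}\delta)$ to $\mathcal C$; $L\gets2L$. \Comment{Accept.}
  \Else
    \State $N\gets2N$; $L\gets\max\{1,L/4\}$. \Comment{Reject.}
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Linear Convergence]
\label{thm:linear}
Number the master solves of Algorithm~\ref{alg:restart} by $t=0,1,\dots$, and let $\Delta_t$ be the gap of solve $t$. For every instance, partition and choice of optimal primal and dual solutions,
\[
\Delta_t\le41\,\kappa^2(\kappa+\sqrt t)\,\delta_0\,2^{-t/(72\kappa^2)}\qquad\forall\,t\ge0 .
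\]
In particular, there is an absolute constant $C$ such that, for $0<\epsilon\le\delta_0$, we have $\Delta_t\le\epsilon$ whenever $t\ge C\kappa^2\log(2\kappa\delta_0/\epsilon)$.
\end{theorem}

\begin{proof}
Let $N^*=2^\nu$ be the least power of two with $N^*\ge4\kappa^2$, so that $N^*<8\kappa^2$.

\emph{Long tests are reliable.} Suppose a pair $(n,\delta')$ with $n\ge N^*$ is added to $\mathcal C$. Its test had parameter $2\delta'$ and increased $\bar z$ by less than $\delta'$. By Lemma~\ref{lem:phase}(b), the gap $D$ before the test was below $2\delta'$, and the increase was therefore at least $D-\delta'$. So $\zCG-\bar z\le\delta'$ from then on. At all times we thus have
\[
\zCG-\bar z\le\delta^*:=\min\{\delta':(n,\delta')\in\mathcal C,\ n\ge N^*\}.
\]

\emph{The guess stays bounded.} A round with $N=N^*$ starts with $\zCG-\bar z\le\delta$. By Lemma~\ref{lem:phase}(b), its first $L+1$ phases reduce this gap to at most $2^{-L-1}\delta$, so the round is accepted. Hence $N\le N^*$ throughout, at most $\nu$ rounds are rejected, and every round has $\delta\le\delta^*$.

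\emph{Long accepted rounds account for the work.} Call $n=NL$ the size of a round. It is a power of two, and the round makes at most $3n$ solves. Fix $t$, and let $n_c$ be the size of the round containing solve $t$. Let $W_a$ and $W_r$ be the total sizes of the earlier accepted and rejected rounds. Let $W^*$ be the total size of the earlier accepted rounds of size at least $N^*$.

An acceptance changes the size from $n$ to $2n$. A rejection changes it to $\max\{2N,n/2\}\le n/2+2N$, and the values of $N$ in rejected rounds sum to at most $N^*-1$. Therefore
\[
n_c\le1+W_a-W_r/2+2(N^*-1),\qquad\text{so}\qquad W_r+n_c\le2W_a+4N^* .
\]
Sizes double along each of the at most $\nu+1$ runs of consecutive acceptances, so $W_a\le W^*+(\nu+1)N^*$. It follows that
\begin{equation}
\label{eq:count}
t\le3(W_a+W_r+n_c)\le9W^*+(9\nu+21)N^* .
\end{equation}

\emph{Conclusion.} An accepted round of size $n\ge N^*$ multiplies $\delta^*$ by at most $2^{-L}\le2^{-n/N^*}$. By \eqref{eq:count}, during the round containing solve $t$,
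\[
\delta^*\le\delta_02^{-W^*/N^*}\le2^{7/3}N^*\delta_0\,2^{-t/(9N^*)}\le41\kappa^2\delta_0\,2^{-t/(72\kappa^2)} .
\]
Each phase of this round has initial gap and parameter at most $\delta^*$. Lemma~\ref{lem:phase}(a) gives $\Delta_t\le(\kappa+\sqrt t)\delta^*$, which is the first claim. The second follows by writing $\kappa+\sqrt t=\kappa(1+\sqrt{t/\kappa^2})$.
\end{proof}

\subsection{Lower Bounds}
\label{sec:lower}

By \eqref{eq:dual}, one master solve maximizes $LR$ over a whole subspace, so lower bounds for subgradient methods do not apply directly. We adapt the resisting oracle technique of Nemirovski and Yudin \cite{ny}.

A \emph{weight rule} is any deterministic procedure that selects $\vw^{(t)}$ from the values, residuals and effective multipliers of the earlier solves. It may know the partition and all parameters in the theorem below. The update \eqref{eq:update} is a weight rule, and so is Algorithm~\ref{alg:restart} if $LR(\mathbf 0)=\zs(\mathbf 0)$ is counted as one more solve.

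\begin{theorem}[Optimality of the Rates]
\label{thm:lower}
Let $T\ge1$, $\delta_0>0$ and $\lambda\in[0,1)$, and suppose that some group has at least $2T$ constraints. For every weight rule there are an instance with $M=1$ and $\zCG-LR(\mathbf 0)\le\delta_0$, and a choice of optimal primal and dual solutions, such that
\[
\Delta_t\ge\delta_0(1-\lambda^2)^{t/2}\qquad\forall\,t<T .
\]
If $\lambda=0$, the instance has an optimal multiplier of norm $\delta_0\sqrt T$. If $\lambda>0$, it satisfies \eqref{eq:hoffman} with $\sigma=\lambda/2$.
\end{theorem}

\begin{proof}
Put $d_t=\delta_0(1-\lambda^2)^{t/2}$. When the rule proposes $\vw^{(t)}$, choose a unit vector $\ve_t$ supported on the large group and orthogonal to $\ve_0,\dots,\ve_{t-1}$ and $\vw^{(0)},\dots,\vw^{(t)}$. This imposes at most $2T-1$ linear conditions. Define
\[
y_s(\vpi)=\max\{0,d_s-\ve_s^\top\vpi\},\qquad
h_t=\Bigl(y_t^2+\lambda^2\sum_{s<t}y_s^2\Bigr)^{1/2},\qquad \Phi_t=\max_{s\le t}h_s .
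\]
The function $\Phi_t$ is convex and $1$-Lipschitz in $\vpi$. It attains its minimum on the subspace $U_t=\{\vmu\circ\vw^{(t)}:\vmu\in\R^r\}$. Indeed, $\Phi_t$ is a monotone norm of $(y_0,\dots,y_t)$, and the vectors that dominate $(y_s(\vpi))_{s\le t}$ for some $\vpi\in U_t$ form a polyhedron. Let $\vpi^{(t)}$ be a minimizer, and let $-\vg^{(t)}$ be a subgradient of $\Phi_t$ at $\vpi^{(t)}$ that is orthogonal to $U_t$. We answer with value $-\Phi_t(\vpi^{(t)})$, residual $\vg^{(t)}$ and multiplier $\vpi^{(t)}$.

Let $\Phi=\Phi_{T-1}$ and $\vy=(y_0,\dots,y_{T-1})$. For $s\ge t$, the vector $\ve_s$ is orthogonal to $U_t$. On $U_t$ we therefore have $y_s=d_s$ for $s\ge t$, and $h_{s+1}^2-h_s^2=d_{s+1}^2-(1-\lambda^2)d_s^2=0$. Hence
\begin{equation}
\label{eq:agree}
\Phi=\Phi_t\ge d_t\ \text{ on }U_t,\qquad\text{and}\qquad\Phi(\mathbf 0)=\Phi_0(\mathbf 0)=\delta_0 .
\end{equation}

It remains to build an instance consistent with the answers. Take a finite $1/2$-net of the nonnegative unit vectors in $\R^T$, and close it under setting coordinates to zero. The resulting set $\mathcal A$ contains $\mathbf 0$ and satisfies $\|\xi^+\|/2\le\max_{a\in\mathcal A}a^\top\xi\le\|\xi^+\|$ for all $\xi\in\R^T$, where $\xi^+$ is the positive part. The columns are
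\[
\bigl(\vg^{(t)},-\Phi_t(\vpi^{(t)})\bigr)\quad(t<T),\qquad
\Bigl(\lambda\sum_sa_s\ve_s,\ -\lambda\sum_sa_sd_s\Bigr)\quad(a\in\mathcal A).
\]
All residuals have norm at most one, and the zero column is feasible.

The value $-LR(\vpi)$ is a maximum over the columns. A column of the first kind contributes $\Phi_t(\vpi^{(t)})-(\vpi-\vpi^{(t)})^\top\vg^{(t)}\le\Phi(\vpi)$. The largest contribution of the second kind lies between $\lambda\|\vy(\vpi)\|/2$ and $\lambda\|\vy(\vpi)\|\le h_{T-1}(\vpi)$. Thus
\[
-\Phi(\vpi)\le LR(\vpi)\le-\lambda\|\vy(\vpi)\|/2 .
\]
Consequently $\zCG=0$, and $\Pi^*$ contains every $\vpi$ with $\vy(\vpi)=\mathbf 0$. In particular $\sum_sd_s\ve_s\in\Pi^*$ and $\dist(\vpi,\Pi^*)\le\|\vy(\vpi)\|$. Together with \eqref{eq:agree}, this proves the stated properties of the instance.

Finally, column $t$ satisfies the aggregated rows for $\vw^{(t)}$. By \eqref{eq:agree}, its cost is $-\Phi(\vpi^{(t)})\le LR(\vpi^{(t)})$. By \eqref{eq:dual}, the answer at iteration $t$ is therefore primal and dual optimal, and $\Delta_t=\Phi(\vpi^{(t)})\ge d_t$.
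\end{proof}

With $\lambda=0$, each of the first $T$ gaps is at least $\|\vpi^*\|M/\sqrt T$, which matches Theorem~\ref{thm:steps}(a) exactly. With $\lambda=2/\kappa$ and $\kappa\ge4$, reaching gap $\epsilon$ takes $\Omega(\kappa^2\log(\delta_0/\epsilon))$ solves, which matches Theorem~\ref{thm:linear} when $\epsilon\le\delta_0/\kappa$. These statements concern bounds that do not depend on $m$. They do not restrict methods in fixed dimension, or methods that use the individual columns generated during pricing.

\section{Application to Two-Stage Stochastic Mixed-Integer Programs}
\label{sec:smip}

We return to \eqref{eq:smip}, with $\X=\mathcal D_1\times\dots\times\mathcal D_K$. Following \cite{klm}, we form one group for each first-stage variable $i$, with residuals
\[
g_{i,k}=\sum_{k'=1}^Kp_{k'}x_{i,k'}-x_{i,k},\qquad k\in[K].
\]
Theorems~\ref{thm:steps} and~\ref{thm:linear} apply without further assumptions. In particular, the bounds of Algorithm~\ref{alg:restart} converge linearly with only $n_1$ linking rows in the master.

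To apply Theorem~\ref{thm:full}, let $Y$ be the set of feasible first-stage decisions. \emph{Relatively complete recourse} means that every $\mathcal D_k$ projects onto $Y$. Choose $I\subseteq[n_1]$ so that the variables in $I$ form a coordinate system on the affine hull of $Y$. If $\conv(Y)$ is full-dimensional, then $I=[n_1]$. The other variables are affine functions of those in $I$, so their NACs are redundant and can be deleted without changing $\zCG$.

\begin{corollary}[Rates for SMIPs]
\label{cor:smip}
Consider the update \eqref{eq:update} applied to \eqref{eq:smip}.
\begin{enumerate}[label=(\alph*)]
\item Suppose that recourse is relatively complete and only the groups in $I$ are kept. Then the bounds converge to $\zCG$ for all step sizes satisfying \eqref{eq:rm}. For harmonic steps, $\min_{t<T}\Delta_t=O(1/T)$ and $\Delta_T=O(1/\sqrt T)$.
\item Suppose that $p_k=1/K$ and $Y\subseteq[0,1]^{n_1}$, and write an optimal multiplier as $\pi^*_{i,k}=p_k\omega_{i,k}$. Then constant steps from $\vw^{(0)}=\mathbf 0$ give
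\[
\frac1T\sum_{t<T}\Delta_t\le\frac1{2\sqrt T}\sum_{i=1}^{n_1}\Bigl(\frac1K\sum_{k=1}^K\omega_{i,k}^2\Bigr)^{1/2}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), let $H_i=\{\vh\in\R^K:\sum_kp_kh_k=0\}$ and $H=\prod_{i\in I}H_i$. Every residual lies in $H$. The projection of $\conv(Y)$ onto the variables in $I$ has an interior point $\hat\vx$, and every $\conv(\mathcal D_k)$ has this same projection. For small $\vh\in H$, there is thus a point of $\conv(\X)$ with $x_{i,k}=\hat x_i-h_{i,k}$ for all $i\in I$ and $k\in[K]$. Its residual is $\vh$. Hence Assumption~\ref{ass:int} holds and Theorem~\ref{thm:full} applies.

For (b), numbers in $[0,1]$ have variance at most $1/4$, so we may take $M_i=\sqrt K/2$ in Theorem~\ref{thm:steps}(a).
\end{proof}

The bound in (b) depends on the scenarios only through the mean squares of the prices $\omega_{i,k}$. It does not grow with $K$ when these prices stay bounded.

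\section{Conclusion}
\label{sec:conclusion}

We have identified the step sizes for which the quasi-gradient method recovers the Dantzig--Wolfe bound. The full sequence of bounds need not converge under the Robbins--Monro conditions. It does converge under an interior condition, and harmonic steps then give a best gap of order $1/T$. With restarts from the effective multipliers, the full sequence converges linearly on every instance, at the optimal dimension-free rate and with a master problem of unchanged size.

Several questions remain. We do not know whether the last-iterate rate in Theorem~\ref{thm:full}(b) can be improved to $O(1/T)$ when the optimal multiplier is not unique, and our proof gives no explicit constants in that theorem. Our bounds count master solves rather than pricing calls. Finally, we have not tested the new step-size rules computationally.

\begin{thebibliography}{99}
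\small

\bibitem{bcr} Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)

\bibitem{caroe} Car{\o}e, C.C., Schultz, R.: Dual decomposition in stochastic integer programming. Oper. Res. Lett. 24 (1999)

\bibitem{dumerle} du Merle, O., Villeneuve, D., Desrosiers, J., Hansen, P.: Stabilized column generation. Discrete Math. 194 (1999)

\bibitem{dyer} Dyer, M.E.: Calculating surrogate constraints. Math. Program. 19 (1980)

\bibitem{ermoliev} Ermoliev, Y.M., Kryazhimskii, A.V., Ruszczy\'nski, A.: Constraint aggregation principle in convex optimization. Math. Program. 76, 353--372 (1997)

\bibitem{glover} Glover, F.: Surrogate constraint duality in mathematical programming. Oper. Res. 23 (1975)

\bibitem{goffin} Goffin, J.-L.: On convergence rates of subgradient optimization methods. Math. Program. 13 (1977)

\bibitem{hoffman} Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49 (1952)

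\bibitem{hu} Hu, Y., Li, J., Yu, C.K.W.: Convergence rates of subgradient methods for quasi-convex optimization problems. arXiv:1910.10879 (2019)

\bibitem{jiang} Jiang, L., Tang, K., Zhang, Z.: Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878 (2026)

\bibitem{kimkim} Kim, S.-L., Kim, S.: Exact algorithm for the surrogate dual of an integer programming problem: subgradient method approach. J. Optim. Theory Appl. 96 (1998)

\bibitem{kiwiel} Kiwiel, K.C.: Convergence and efficiency of subgradient methods for quasiconvex minimization. Math. Program. 90 (2001)

\bibitem{klm} Kothari, H., Luedtke, J., Marshall, L.: Aggregated column generation for two-stage stochastic mixed-integer programs. arXiv:2610.19181 (2026)

\bibitem{kurdyka} Kurdyka, K.: On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier 48 (1998)

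\bibitem{lulli} Lulli, G., Sen, S.: A branch-and-price algorithm for multistage stochastic integer programming with application to stochastic batch-sizing problems. Manag. Sci. 50 (2004)

\bibitem{muller} M\"uller, B., Mu\~noz, G., Gasse, M., Gleixner, A., Lodi, A., Serrano, F.: On generalized surrogate duality in mixed-integer nonlinear programming. arXiv:1912.00356 (2019)

\bibitem{ny} Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)

\bibitem{novikoff} Novikoff, A.B.J.: On convergence proofs on perceptrons. In: Proceedings of the Symposium on the Mathematical Theory of Automata (1962)

\bibitem{polyak} Polyak, B.T.: Minimization of unsmooth functionals. USSR Comput. Math. Math. Phys. 9 (1969)

\bibitem{renegar} Renegar, J., Grimmer, B.: A simple nearly optimal restart scheme for speeding up first-order methods. Found. Comput. Math. 22 (2022)

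\bibitem{weraarchakul} Weraarchakul, K., Zheng, Y.: Distance-certified Polyak-type stepsizes for subgradient methods under H\"older growth. arXiv:2611.19788 (2026)

\bibitem{wugrimmer} Wu, Y., Grimmer, B.: A parameter-free restart scheme without logarithmic overheads in sublinear regimes. arXiv:2605.30502 (2026)

\bibitem{yanglin} Yang, T., Lin, Q.: RSG: Beating subgradient method without smoothness and strong convexity. J. Mach. Learn. Res. 19 (2018)

\end{thebibliography}

\end{document}
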